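\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE \bf
On the Sharp Observation Threshold for Maximum Likelihood Identification of Bernoulli Autoregressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
The Maximum Likelihood (ML) estimator of a Bernoulli Autoregressive (BAR) network is known to be strongly consistent when every node is recorded at every time. We let an arbitrary deterministic schedule decide which nodes are read and when. Let $N(n)$ be the minimum, over ordered pairs $(j,i)$, of the number of occasions within $n$ readings on which node $j$ is read and node $i$ is read one time step later. For every BAR model and every schedule, we prove that the ML error is almost surely $O(\sqrt{\log\log n/N(n)})$. Strong consistency therefore holds as soon as $N(n)/\log\log n\to\infty$, even if no two nodes are ever read together. Both the rate and the threshold are sharp. In particular, with $N(n)$ above any fixed multiple of $\log\log n$, the ML estimator can fail to converge even in probability. A moment estimator, in contrast, needs only $N(n)\to\infty$.
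\end{abstract}

\section{INTRODUCTION}

Data from a dynamic network are often incomplete. A survey reaches a few people at a time, sensors take turns on a shared channel, and some nodes are monitored far more closely than others. Likelihood methods handle such data by summing over whatever was not recorded. We ask how much must be recorded for this procedure to identify the network.

We study the question for the Bernoulli Autoregressive (BAR) model of Katselis, Beck and Srikant \cite{kbs}. The closest earlier work is by Xie, Katselis, Beck and Srikant \cite{xkbs}. Their Theorems 1 and 4 show that the Maximum Likelihood (ML) estimator computed from a complete trajectory is strongly consistent, for positive and for signed interactions. The same authors later obtained sample complexity bounds for an indirect ML estimator \cite{xkbs2}. The proof in \cite{xkbs} rests on the empirical transition matrix, which is not available when states are only partly seen.

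Incomplete data have been studied for related models. Randomly missing entries are treated in \cite{rao} for vector autoregressions and in \cite{mark} for logistic Bernoulli networks. Identifiability from mixed-frequency or subsampled data is proved in \cite{anderson} for generic parameters and in \cite{tank} for non-Gaussian noise. The consistency theory for hidden Markov models covers stationary and periodic observation mechanisms \cite{douc,touron}. These works concern regular sampling, and they do not cover a schedule whose informative readings form a vanishing fraction of the data. A model for a result of that kind is the theorem of Lai and Wei \cite{laiwei} on linear regression. There, least squares is strongly consistent if the smallest eigenvalue of the information matrix diverges faster than the logarithm of the largest.

We determine the corresponding threshold for the ML estimator of a BAR network. Schedules are measured by their \emph{coverage} $N(n)$, which counts how often the least observed ordered pair of nodes has been read at consecutive times. Our results are as follows.
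\begin{itemize}
\item For every parameter and every schedule, the ML error is almost surely $O(\sqrt{\log\log n/N(n)})$. Complete observation has $N(n)=n$, so this contains the ML consistency theorems of \cite{xkbs} and adds a rate to them.
\item The rate is attained at every sublinear level of coverage, under a mild regularity condition. The requirement $N(n)/\log\log n\to\infty$ cannot be relaxed, even for convergence in probability.
\item A moment estimator is strongly consistent whenever $N(n)\to\infty$. No estimator is consistent if some ordered pair of distinct nodes is covered only finitely often.
\end{itemize}

Bounds of order $\log\log n$ on likelihood ratios are known for independent samples under an entropy condition \cite{gvh} and for hidden Markov models under regularity conditions \cite{bic}. Our data are not stationary, and the information in different directions may grow at unrelated speeds. To deal with this we borrow several tools: Hellinger bounds for likelihood ratios \cite{wongshen}, filter forgetting \cite{cmr}, complex extension of the filter in the spirit of \cite{hanmarcus}, bases of maximal volume \cite{ak}, the determinant doubling device of \cite{aps}, and Warren's bound on sign patterns \cite{warren,gj}. The lower bound adapts Hartigan's observation \cite{hartigan} that an unidentified parameter can generate many nearly independent scores.

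Section \ref{sec:model} sets up the model and the schedules. Section \ref{sec:ml} proves the upper bound, and Section \ref{sec:sharp} proves that it is sharp. Section \ref{sec:moment} treats the moment estimator, and Section \ref{sec:concl} lists what remains open.

\textbf{Notation}: We write $[p]=\{1,\dots,p\}$, $\mathbf{e}_i$ for a coordinate vector and $\mathbf{1}$ for the vector of ones. For a vector, matrix or parameter tuple, $\|\cdot\|$ is the largest absolute value of an entry. The largest absolute row sum of a matrix is $\|\cdot\|_{\rm row}$, and $\|\cdot\|_1,\|\cdot\|_2$ are the usual vector norms. The indicator function is $\mathbb{I}(\cdot)$. The letter $C$ denotes a constant that depends only on the parameter space and may change from line to line.

\section{THE BAR MODEL WITH AN OBSERVATION SCHEDULE}
\label{sec:model}

A BAR process is a Markov chain $\{\bX(t)\}_{t\ge0}$ on $\{0,1\}^p$. Given $\bX(t)$, the coordinates of $\bX(t+1)$ are independent and
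\begin{equation}\label{eq:bar}
X_i(t+1)\sim{\rm Ber}\left(\mathbf{a}_i^\top\bX(t)+c_i\right),\quad i\in[p].
\end{equation}
The parameter is $\theta=(\bA,\mathbf{c})\in\mathbb{R}^d$, where $d=p^2+p$ and $\bA$ has rows $\mathbf{a}_i^\top$. There is an edge from $j$ to $i$ when $a_{ij}\ne0$. The constraints are
\begin{equation*}
b_i:=1-\|\mathbf{a}_i\|_1\ge b_{min},\quad
c_i=\sum_j\max\{-a_{ij},0\}+b_i\rho_{w_i},
\end{equation*}
with $\rho_{w_i}\in[\rho_{min},\rho_{max}]\subset(0,1)$ and $b_{min}\in(0,1)$. This is the generic BAR model in the form used in \cite[Sec.~VI]{xkbs}, with the noise variables averaged out. The model with positive correlations also requires $a_{ij}\ge0$. Throughout, $\Theta$ is either of these two compact parameter spaces. Since $b_i$ and $\rho_{w_i}$ are Lipschitz functions of $\theta$, our error bounds apply to them as well.

Put
\begin{equation*}
\sigma=b_{min}\min\{\rho_{min},1-\rho_{max}\},\qquad \gamma=\sigma^p.
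\end{equation*}
Then $\|\bA\|_{\rm row}\le1-2\sigma$, and the Bernoulli parameters in (\ref{eq:bar}) lie in $[\sigma,1-\sigma]$. All entries of the transition matrix $\bP(\theta)$ and of its positive powers are at least $\gamma$. Let $\mu$ and $\bS$ be the stationary mean and covariance, and let $\mathbf{G}$ be the stationary value of $E[\bX(t+1)\bX(t)^\top]$. Conditioning on $\bX(t)$ gives
\begin{equation}\label{eq:moments}
\begin{gathered}
\mu=\bA\mu+\mathbf{c},\qquad \mathbf{G}=\bA\bS+\mu\mu^\top,\\
\bS=\bA\bS\bA^\top+\mathbf{D},
\end{gathered}
\end{equation}
where $\mathbf{D}$ is diagonal with diagonal entries at least $\sigma(1-\sigma)\ge\sigma/2$. The covariance at lag $m$ is $\bA^m\bS$.

A \emph{schedule} consists of deterministic integer times $0=t_0<t_1<\cdots$ and sets $\cO_k\subseteq[p]$, which may be empty. The $k$-th \emph{reading} is $\bY_k=(X_i(t_k))_{i\in\cO_k}$. Define
\begin{equation*}
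N_{ij}(n)=\sum_{k=1}^n\mathbb{I}\left(t_k=t_{k-1}+1,\ j\in\cO_{k-1},\ i\in\cO_k\right).
\end{equation*}
The \emph{coverage} is $N(n)=\min_{i,j\in[p]}N_{ij}(n)$.

\section{MAXIMUM LIKELIHOOD ESTIMATION}
\label{sec:ml}

Fix a law $\nu$ on $\{0,1\}^p$ that does not depend on $\theta$ and whose support contains that of $\bX(0)$. The uniform law always qualifies. Let $\mathcal{L}_n(\theta)$ be the probability of the observed $\bY_0,\dots,\bY_n$ under $\theta$ when $\bX(0)\sim\nu$. An ML estimator is any
\begin{equation*}
\hat\theta_n\in\arg\max_{\theta\in\Theta}\mathcal{L}_n(\theta).
\end{equation*}
For $t_k=k$ and $\cO_k=[p]$ this is the estimator of \cite{xkbs}. By absolute continuity, it suffices to prove almost sure statements when $\bX(0)\sim\nu$, and we assume this from now on.

Unless indicated otherwise, $P$ and $E$ refer to the true parameter $\theta_0$. Set $\ell_n(\theta)=\log(\mathcal{L}_n(\theta)/\mathcal{L}_n(\theta_0))$, so that $\ell_0=0$, and
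\begin{equation*}
H_n(\theta)=-\log E\,e^{\ell_n(\theta)/2},\qquad K_n(\theta)=-E\,\ell_n(\theta).
\end{equation*}
These are the Bhattacharyya distance and the Kullback--Leibler divergence between the two laws of the data. The process $e^{\ell_n(\theta)}$ is a martingale of mean one. Hence $e^{\ell_n(\theta)/2}$ and $\ell_n(\theta)$ are supermartingales, and $K_n(\theta)$ is nondecreasing in $n$.

We first bound $H_n(\hat\theta_n)$, which requires no identifiability. We then show that $(\mu,\mathbf{G})$ determines $\theta$ in a Lipschitz manner. This step avoids the equal-time covariances, which the schedule may never sample. A concentration inequality links the two statements.

\begin{theorem}\label{thm:main}
For every $\theta_0\in\Theta$, every schedule and every choice of maximizers, almost surely
\begin{equation}\label{eq:mainH}
\limsup_{n\to\infty}\frac{H_n(\hat\theta_n)}{\log\log n}\le4(d+1)^2
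\end{equation}
and
\begin{equation}\label{eq:mainrate}
\limsup_{n\to\infty}\sqrt{\frac{N(n)}{\log\log n}}\,\|\hat\theta_n-\theta_0\|\le\frac{56\,p(d+1)}{\sigma^3}.
\end{equation}
In particular, the ML estimator is strongly consistent if $N(n)/\log\log n\to\infty$.
\end{theorem}

\begin{proof}
The argument has five parts.

\noindent\textbf{\emph{Proof that the log-likelihood is analytic}}: We claim that there is $\varrho>0$, depending only on $\Theta$, with the following property. For all $\theta^*\in\Theta$, $n\ge1$ and all possible data, $\ell_n$ extends holomorphically to $\{\zeta\in\mathbb{C}^d:\|\zeta-\theta^*\|<\varrho\}$, and there
\begin{equation}\label{eq:holo}
|\ell_n(\zeta)|\le Cn.
\end{equation}

The entries of $\bP'=\bP(\zeta)$ are polynomials in $\zeta$, and its rows sum to one. Write $\bP=\bP(\theta^*)$ and choose $\varrho$ so that $\|\bP'-\bP\|_{\rm row}\le\gamma^3/16$. Right multiplication by $\bP$ contracts the $1$-norm of a complex row vector with zero sum by the factor $1-\gamma$. The identity
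\begin{equation*}
(\bP')^m-\bP^m=\sum_{j=0}^{m-1}(\bP')^{m-1-j}(\bP'-\bP)\bP^j
\end{equation*}
therefore gives, by induction on $m$, the bounds $\|(\bP')^m-\bP^m\|_{\rm row}\le\gamma^2/8$ and $\|(\bP')^m\|_{\rm row}\le2$. Let $P_k(\bu,\bv;\zeta)$ denote the entries of $\bP(\zeta)^{t_k-t_{k-1}}$. It follows that
\begin{equation*}
P_k(\bu,\bv;\zeta)=P_k(\bu,\bv;\theta^*)(1+e_k(\bu,\bv)),\quad |e_k|\le\gamma/8.
\end{equation*}

Let $\chi_k(\bv)$ indicate that $\bv$ agrees with the $k$-th reading. Define $\beta_n=1$ and
\begin{equation*}
\beta_{k-1}(\bu;\zeta)=\sum_{\bv}P_k(\bu,\bv;\zeta)\chi_k(\bv)\beta_k(\bv;\zeta).
\end{equation*}
Under $\theta^*$ and given the data, the states $\bX(t_k)$ form a Markov chain with kernels
\begin{equation}\label{eq:doeblin}
Q_k(\bu,\bv)=\frac{P_k(\bu,\bv;\theta^*)\chi_k(\bv)\beta_k(\bv;\theta^*)}{\beta_{k-1}(\bu;\theta^*)}\ge\gamma\,\eta_k(\bv),
\end{equation}
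where $\eta_k$ is the probability vector proportional to $\chi_k\beta_k(\cdot\,;\theta^*)$. The ratios $R_k=\beta_k(\cdot\,;\zeta)/\beta_k(\cdot\,;\theta^*)$ satisfy
\begin{equation*}
R_{k-1}(\bu)=\sum_{\bv}Q_k(\bu,\bv)(1+e_k(\bu,\bv))R_k(\bv).
\end{equation*}
We write $R_k=z_k(1+\varphi_k)$ with a scalar $z_k$, where $z_n=1$ and $z_{k-1}=z_k(1+\gamma\,\eta_k^\top\varphi_k)$. Then $\varphi_n=0$. If $\|\varphi_k\|\le1/2$, subtracting $\gamma\eta_k$ from each row of $Q_k$ gives
\begin{equation*}
\|\varphi_{k-1}\|\le\frac{(1-\gamma)/2+3\gamma/16}{1-\gamma/2}\le\frac12 .
\end{equation*}
The ratio $\mathcal{L}_n(\zeta)/\mathcal{L}_n(\theta^*)$ is the average of $R_0$ under the conditional law of $\bX(0)$ at $\theta^*$. It is thus a product of $n+1$ holomorphic factors, each within $1/2$ of $1$. Summing their principal logarithms and using $|\ell_n(\theta^*)|\le n\log(1/\gamma)$ proves the claim.

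\noindent\textbf{\emph{Proof that $H_n$ controls $K_n$}}: We claim that
\begin{equation}\label{eq:KH}
K_n(\theta)\le C(1+H_n(\theta))\log n,\qquad n\ge2.
\end{equation}
Let $q_k(\cdot\,;\theta)$ be the law of $\bY_k$ given the earlier readings. Its values lie in $[\gamma,1]$. Put
\begin{equation*}
h_k=1-\sum_{\mathbf{y}}\sqrt{q_k(\mathbf{y};\theta)q_k(\mathbf{y};\theta_0)},\qquad V=\sum_{k=1}^nh_k .
\end{equation*}
Bounding each conditional Kullback--Leibler divergence by the $\chi^2$ divergence gives $K_n\le(8/\gamma)EV$. Also $Ee^{\ell_n/2+V}\le1$, because $h_k$ is predictable and $(1-h_k)e^{h_k}\le1$. Apply H\"older's inequality to
\begin{equation*}
e^{\ell_n/2}=(e^{\ell_n/2+V})^{1/2}(e^{\ell_n})^{1/4}(e^{-2V})^{1/4}
\end{equation*}
to obtain
\begin{equation}\label{eq:holder}
e^{-4H_n}\le Ee^{-2V}.
\end{equation}

For $k>L$, consider two histories that share the window $\bY_{k-L},\dots,\bY_{k-1}$. With horizon $k-1$, they have the same last $L$ kernels in (\ref{eq:doeblin}). Their predictions $q_k$ therefore differ by at most $(1-\gamma)^L$, at either parameter. Choose $L=\lceil C\log n\rceil$ so that their values of $h_k$ differ by at most $1/n$. Let $\underline h_k$ be the minimum of $h_k$ over histories with the observed window.

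Given the readings before the window, each value of $\bX(t_{k-L})$ has probability at least $\gamma$. The conditional mean of $\underline h_k$ is therefore at least $\gamma E\underline h_k$. Since $e^{-2x}\le1-x/2$ on $[0,1]$,
\begin{equation*}
E\left[e^{-2\underline h_k}\mid\bY_0,\dots,\bY_{k-L-1}\right]\le e^{-\gamma E\underline h_k/2}.
\end{equation*}
Iterate this over those $k\in(L,n]$ in the residue class modulo $L$ that has the largest sum of $E\underline h_k$. The result is
\begin{equation*}
Ee^{-2V}\le\exp\left(-\frac{\gamma(EV-L-1)}{2L}\right).
\end{equation*}
With (\ref{eq:holder}) this gives $EV\le8LH_n/\gamma+L+1$, and (\ref{eq:KH}) follows.

\noindent\textbf{\emph{Proof of (\ref{eq:mainH})}}: Finitely many sets of the form $\mathcal{B}=\{\theta\in\Theta:\|\theta-\theta^*\|\le\varrho/2\}$, $\theta^*\in\Theta$, cover $\Theta$. Fix one of them. Let $r$ be a large integer, let $n$ range over $(2^{r-1},2^r]$, and put $h=(4d^2+8d+3)\log r$. We will show that
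\begin{equation}\label{eq:goal}
P\left(\exists n,\ \exists\theta\in\mathcal{B}:\ \ell_n(\theta)\ge0,\ H_n(\theta)\ge h\right)\le Cr^{-2}.
\end{equation}
Since $\ell_n(\hat\theta_n)\ge0$ and $\log r\sim\log\log n$, the Borel--Cantelli lemma then yields (\ref{eq:mainH}).

\emph{Step 1: a coarse bound.} By (\ref{eq:holo}) and Cauchy's estimate, $\ell_n$ is $Cn$-Lipschitz on $\mathcal{B}$. So the set $\{\theta\in\mathcal{B}:H_n(\theta)>(d+2)r\}$ splits into at most $Cn^d$ deterministic pieces on which $\ell_n$ varies by at most $1$. At one point of each piece, use Markov's inequality in the form $P(\ell_n(\theta)\ge-1)\le e^{1/2-H_n(\theta)}$. Sum over the pieces and over $n$, and apply (\ref{eq:KH}). Outside an event of probability $Ce^{-r}$, every $\theta\in\mathcal{B}$ with $\ell_n(\theta)\ge0$ then belongs to
\begin{equation*}
\mathcal{B}_n=\{\theta\in\mathcal{B}:K_n(\theta)\le r^3\}.
\end{equation*}
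These sets are deterministic, compact and decreasing in $n$.

\emph{Step 2: linearization.} Let $\phi(\theta)\in[-1,1]^M$ list the monomials of total degree at most $2r$ in $(\theta-\theta^*)/\varrho$. Here $M\le Cr^d$. Let $\bZ_n\in\mathbb{R}^M$ list the corresponding Taylor coefficients of $\ell_n$. Cauchy's estimates give $\|\bZ_n\|\le Cn$. Applied to $z\mapsto\ell_n(\theta^*+z(\theta-\theta^*))$ on $|z|<2$, they also give
\begin{equation}\label{eq:taylor}
|\ell_n(\theta)-\bZ_n^\top\phi(\theta)|\le Cn4^{-r}\le1,\qquad\theta\in\mathcal{B}.
\end{equation}

\emph{Step 3: bases adapted to the schedule.} Let
\begin{equation*}
\mathcal{S}_n=\phi(\mathcal{B}_n)\cup\{4^{-r}\mathbf{e}_1,\dots,4^{-r}\mathbf{e}_M\},
\end{equation*}
and let $D_n$ be the largest absolute determinant of $M$ vectors from $\mathcal{S}_n$. It is nonincreasing in $n$ and lies in $[4^{-rM},M^M]$. Hence the range of $n$ splits into at most $Cr^{d+1}$ intervals on which $\lfloor\log_2D_n\rfloor$ is constant.

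Fix such an interval $I=[n_-,n_+]$, and choose $\bv_1,\dots,\bv_M\in\mathcal{S}_{n_+}$ attaining $D_{n_+}$. Write $\phi(\theta)=\sum_a\lambda_a(\theta)\bv_a$. Each $\lambda_a$ is a polynomial of degree at most $2r$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
|\lambda_a(\theta)|\le D_{n_-}/D_{n_+}\le2,\qquad\theta\in\mathcal{B}_{n_-}.
\end{equation}

For $\theta\in\mathcal{B}_{n_+}$, the positive part of $\ell_{n_+}(\theta)$ has mean at most $1$, so its negative part has mean at most $r^3+1$. Doob's inequality, applied to $\max\{-\ell_n,0\}$ and to $e^{\ell_n}$, gives
\begin{equation*}
P\Big(\max_{n\le n_+}|\ell_n(\theta)|\ge x\Big)\le\frac{r^3+2}{x},\qquad x>0.
\end{equation*}
Take $F=r^{2d+6}$. By (\ref{eq:taylor}) and $4^{-r}\|\bZ_n\|\le1$, the event
\begin{equation}\label{eq:good}
|\bZ_n^\top\bv_a|\le F\quad\text{for all }n\in I,\ a\in[M]
\end{equation}
fails with probability at most $CMr^3/F$. The sum of these probabilities over all intervals is at most $Cr^{-2}$.

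\emph{Step 4: counting cells.} Partition $\mathcal{B}_{n_-}$ into cells according to the vector $(\lfloor MF\lambda_a(\theta)\rfloor)_{a\in[M]}$. By (\ref{eq:cramer}), this vector is determined by the signs of the polynomials $MF\lambda_a-j$, where $j$ is an integer with $|j|\le2MF$. There are at most $Cr^{4d+6}$ of them.

We use Warren's theorem \cite{warren} in the following form \cite{gj}: $s\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDs/d)^d$ sign vectors in $\{-1,0,1\}^s$. Thus there are at most $Cr^{4d^2+7d}$ cells. On the event (\ref{eq:good}), any $\theta,\theta'$ in one cell satisfy
\begin{equation}\label{eq:cell}
|\ell_n(\theta)-\ell_n(\theta')|\le2+M\cdot\frac{1}{MF}\cdot F=3,\quad n\in I.
\end{equation}

\emph{Step 5: one test for each cell.} Fix a cell. Among the pairs $(n,\theta)$ with $n\in I$, $\theta$ in the cell and $H_n(\theta)\ge h$, choose a pair $(n',\theta')$ with smallest $n'$. Cells with no such pair are discarded. The choice is deterministic. If (\ref{eq:good}) holds and one of these pairs has $\ell_n(\theta)\ge0$, then $\sup_{n\ge n'}\ell_n(\theta')\ge-3$ by (\ref{eq:cell}). By the maximal inequality for the nonnegative supermartingale $e^{\ell_n(\theta')/2}$, started at $n'$, this has probability at most $e^{3/2-h}$. Summing over cells and intervals gives $Cr^{4d^2+8d+1}e^{-h}=Cr^{-2}$. This proves (\ref{eq:goal}).

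\noindent\textbf{\emph{Proof of identifiability from $(\mu,\mathbf{G})$}}: For $\theta,\theta'\in\Theta$, put $\delta=\max\{\|\mu-\mu'\|,\|\mathbf{G}-\mathbf{G}'\|\}$. We claim that
\begin{equation}\label{eq:ident}
\|\theta-\theta'\|\le7p\,\delta/\sigma^2.
\end{equation}
Let $\mathbf{R}=\bA\bS-\bA'\bS'$ and $\mathbf{\Delta}=\bS-\bS'$. By (\ref{eq:moments}), $\|\mathbf{R}\|\le3\delta$. Expanding the products shows that
\begin{equation*}
\bA\bS\bA^\top-\bA'\bS'\bA'^\top=\bA\mathbf{R}^\top+\mathbf{R}\bA'^\top-\bA\mathbf{\Delta}\bA'^\top .
\end{equation*}
Off the diagonal, the left side equals $\mathbf{\Delta}$ by (\ref{eq:moments}). On the diagonal, $|\Delta_{ii}|\le\delta$, because $\Sigma_{ii}=\mu_i(1-\mu_i)$. Hence
\begin{equation*}
\|\mathbf{\Delta}\|\le6\delta+(1-2\sigma)\|\mathbf{\Delta}\|,
\end{equation*}
that is, $\|\mathbf{\Delta}\|\le3\delta/\sigma$. The entries of $(\bA-\bA')\bS=\mathbf{R}-\bA'\mathbf{\Delta}$ are then at most $3\delta+(1-2\sigma)3\delta/\sigma\le3\delta/\sigma$ in absolute value. The eigenvalues of $\bS$ are at least $\sigma/2$, so $\|\mathbf{a}_i-\mathbf{a}_i'\|_1\le6p\delta/\sigma^2$. Finally, $\mathbf{c}=\mu-\bA\mu$ gives $\|\mathbf{c}-\mathbf{c}'\|\le2\delta+6p\delta/\sigma^2$, and (\ref{eq:ident}) follows.

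\noindent\textbf{\emph{Completion of the proof}}: Fix times $\tau_1<\dots<\tau_N$. Let $S_k$ be either $\sum_{l\le k}X_i(\tau_l)$ or $\sum_{l\le k}X_j(\tau_l-1)X_i(\tau_l)$. Let $g(\theta)$ be the stationary mean of a summand, which is an entry of $\mu$ or of $\mathbf{G}$. We claim that for every $\theta\in\Theta$ and $x>0$,
\begin{equation}\label{eq:azuma}
P_\theta\Big(\max_{k\le N}|S_k-kg(\theta)|\ge x+\frac2\sigma\Big)\le2e^{-2\sigma^2x^2/N}.
\end{equation}

Run two copies of the chain from arbitrary states at time $s$, using the same uniform variables to generate (\ref{eq:bar}). By induction, they disagree at a given node at time $t$ with probability at most $(1-2\sigma)^{t-s}$. Let $m(t)\le2$ be the number of factors in $S_N$ that refer to time $t$, so that $\sum_tm(t)^2\le4N$. Given the past, the martingale $U_s=E_\theta[S_N\mid\bX(0),\dots,\bX(s)]$ ranges over an interval of length at most
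\begin{equation*}
\Gamma_s=\sum_{t\ge s}m(t)(1-2\sigma)^{t-s}\le1/\sigma .
\end{equation*}
Young's convolution inequality gives $\sum_s\Gamma_s^2\le N/\sigma^2$. Coupling with a stationary copy gives $|U_0-Ng(\theta)|\le1/\sigma$ and $|U_{\tau_k}-S_k-(N-k)g(\theta)|\le1/\sigma$. The maximal Azuma--Hoeffding inequality now yields (\ref{eq:azuma}).

Let $N=N(n)\ge1$. For each entry $g$ of $(\mu,\mathbf{G})$, the times can be chosen so that $S_N$ is a function of $\bY_0,\dots,\bY_n$. Put $\delta=|g(\theta)-g(\theta_0)|$ and $\mathcal{A}=\{|S_N-Ng(\theta_0)|<N\delta/2\}$. If $N\delta\ge8/\sigma$, the Cauchy--Schwarz inequality and (\ref{eq:azuma}) with $x=N\delta/4$ give
\begin{equation*}
e^{-H_n(\theta)}\le\sqrt{P_\theta(\mathcal{A})}+\sqrt{P(\mathcal{A}^c)}\le2\sqrt2\,e^{-\sigma^2N\delta^2/16}.
\end{equation*}
Thus $N\delta^2\le16(H_n(\theta)+2)/\sigma^2$. This also holds if $N\delta<8/\sigma$, since $\delta\le1$. By (\ref{eq:ident}),
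\begin{equation*}
\sqrt{N(n)}\,\|\theta-\theta_0\|\le\frac{28p}{\sigma^3}\sqrt{H_n(\theta)+2},\qquad\theta\in\Theta.
\end{equation*}
Taking $\theta=\hat\theta_n$ and using (\ref{eq:mainH}) proves (\ref{eq:mainrate}).
\end{proof}

\textbf{Remark}: One bit per time step is enough. Reading one node at a time along a de Bruijn cycle of order two on $[p]$ gives $N(n)=\lfloor n/p^2\rfloor$. The rate in $n$ is then the same as under complete observation.

\textbf{Remark}: Suppose that $N(n)/\log\log n\to\infty$, and keep the entries of $\hat\bA_n$ whose absolute value exceeds $(\log\log n/N(n))^{1/4}$. By (\ref{eq:mainrate}), this almost surely returns the true signed graph for all large $n$. No lower bound on the weights has to be known.

\section{SHARPNESS OF THE RATE AND OF THE THRESHOLD}
\label{sec:sharp}

The numerator in our rate is $\log\log n$, rather than $\log\log N(n)$. This suggests that additional readings can harm the ML estimator. We now show that they can, even for the graph with no edges.

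\begin{theorem}\label{thm:sharp}
Let $p\ge2$, $\rho\in[\rho_{min},\rho_{max}]$ and $\theta_0=(\mathbf{0},\rho\mathbf{1})$. Let $f$ be positive, nondecreasing and unbounded, with $f(n+1)-f(n)\to0$, and put
\begin{equation*}
\varepsilon_n=\min\left\{1,\sqrt{\log\log n/f(n)}\right\}.
\end{equation*}
There is a schedule with $|\cO_k|\le1$ for all $k$ and $N(n)\ge f(n)$ for all large $n$ such that, for every choice of maximizers,
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}\|\hat\theta_n-\theta_0\|/\varepsilon_n\ge1/C\quad\text{a.s.}
\end{equation}
If $f(n)/\log\log n$ does not tend to infinity, the schedule can be chosen so that $\hat\theta_n$ does not converge to $\theta_0$ in probability.
\end{theorem}

For such $f$, Theorems \ref{thm:main} and \ref{thm:sharp} give an exact criterion. The ML estimator is consistent for all parameters and all schedules with $N\ge f$ eventually if and only if $f(n)/\log\log n\to\infty$. The criterion is the same for weak and for strong consistency.

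\begin{proof}
We reduce the likelihood to a sum of independent terms and then distinguish two cases.

\noindent\textbf{\emph{Reduction to independent probes}}: A \emph{probe} of type $\tau=(i,j,m)$, $m\ge1$, reads node $j$ and then reads node $i$ exactly $m$ steps later. Our schedules consist of probes and empty readings, with $\cO_0=\emptyset$. The $s$-th probe starts $s+1$ steps after the preceding reading. Under any $\theta$, its conditional law given the past is within a factor $\exp(C(1-\gamma)^s)$ of its stationary law.

Under $\theta_0$ the observed bits are independent ${\rm Ber}(\rho)$ variables. Let $v=\rho(1-\rho)$. Let $z,z'$ be the two bits of a probe, centered at $\rho$ and divided by $\sqrt v$, and put $\psi=(z,z',zz')^\top$. The constant $1$ and the entries of $\psi$ form an orthonormal basis under $\theta_0$. The stationary likelihood ratio of the probe is therefore $1+\bw_\tau^\top\psi$, where
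\begin{equation}\label{eq:w}
\bw_\tau=\left(\bar\mu_j,\ \bar\mu_i,\ \bar\mu_i\bar\mu_j+(\bA^m\bS)_{ij}/v\right)^\top
\end{equation}
and $\bar\mu=(\mu-\rho\mathbf{1})/\sqrt v$. Whenever no probe is in progress,
\begin{equation}\label{eq:indep}
\Big|\ell_n(\theta)-\sum_{\rm probes}\log(1+\bw_\tau^\top\psi)\Big|\le C,\qquad\theta\in\Theta.
\end{equation}

Consider $k$ probes of one type, and let $\xi$ be the sum of their vectors $\psi$. Then $E\xi=0$ and $E\|\xi\|_2^2=3k$. Since $1+\bw^\top\psi\in[\sigma^2,\sigma^{-2}]$, there is a constant $C_1$ such that
\begin{equation}\label{eq:quad}
-C_1k\|\bw\|_2^2\le\sum\log(1+\bw^\top\psi)-\bw^\top\xi\le-\frac{k\|\bw\|_2^2}{C_1}.
\end{equation}
The left inequality always holds. The right one holds for all $\theta$ if each of the four outcomes occurs at least half as often as expected. By Chebyshev's inequality, this has probability at least $1-C/k$. Set $\kappa=1/(4C_1)$.

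For $\alpha,\beta\ge0$ with $\alpha+\beta\le1-b_{min}$, let $\theta(\alpha,\beta)\in\Theta$ have $a_{21}=\alpha$, $a_{22}=\beta$, no other edges, and all $\rho_{w_i}=\rho$. For this parameter,
\begin{equation}\label{eq:comp}
\bar\mu=0,\qquad\bS=v\mathbf{I},\qquad\bA^m\mathbf{e}_1=\alpha\beta^{m-1}\mathbf{e}_2 .
\end{equation}

A \emph{sweep} consists of one probe of each type $(i,j,1)$. It takes $2p^2$ readings and raises $N$ by one. We begin with sweeps until $N\ge f+1$ and $f$ grows by at most $1$ over any later run of $2p^2$ readings. A further sweep that starts with $N\ge f+1$ keeps $N\ge f$ throughout and ends with $N\ge f+1$.

\noindent\textbf{\emph{First case, $\log f(n)>\sqrt{\log n}$ for all large $n$}}: Continue with a sweep when $N<f+2$ and with an empty reading otherwise. Eventually $f\le N\le f+3$ and $\Lambda:=\log\log N\ge\frac12\log\log n$. Consider the ends of sweeps. By the law of the iterated logarithm, almost surely $\|\xi_\tau\|_2\le C\sqrt{N\Lambda}$ for every type and all large $N$. Moreover, the third entry of $\xi_{(2,1,1)}$ exceeds $\sqrt{N\Lambda}$ infinitely often. At these times, (\ref{eq:indep})--(\ref{eq:comp}) give
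\begin{equation*}
\ell_n(\hat\theta_n)\ge\ell_n\big(\theta(\kappa\sqrt{\Lambda/N},0)\big)\ge\kappa\Lambda/2-C.
\end{equation*}
On the other hand, $\|\bw_\tau\|_2\le C\|\theta-\theta_0\|$ by (\ref{eq:moments}) and (\ref{eq:w}). Using $\log(1+x)\le x$, we get
\begin{equation*}
\ell_n(\hat\theta_n)\le C+C\sqrt{N\Lambda}\,\|\hat\theta_n-\theta_0\|.
\end{equation*}
The two bounds imply (\ref{eq:lower}).

\noindent\textbf{\emph{Second case, $\log f(n)\le\sqrt{\log n}$ infinitely often}}: We build the schedule in stages. Suppose it is defined up to an index $n'$ with $N(n')\ge f(n')+1$. Take a much larger $n$ with $\log f(n)\le\sqrt{\log n}$. The symbols $O_P$, $o_P$ and $o$ below refer to $n\to\infty$ along such indices, with $n'$ fixed. In particular, the earlier stages contribute $O(1)$ to $\ell_n$, uniformly in $\theta$.

Let $\epsilon=\epsilon_0\varepsilon_n$, where the constant $\epsilon_0\le(1-b_{min})/(4e)$ is fixed below. Put $J=\lfloor(\log n)^{1/7}\rfloor$ and, for $l\in[J]$,
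\begin{equation*}
m_l=lJ^2,\quad\omega_l=(2\epsilon)^{-m_l}e^{-Jl^2/2},\quad k_l=\lceil\omega_l^2\rceil .
\end{equation*}
Since $2\epsilon\le1/e$ and $Jl^2\le m_l$, we have $e^{J^2}\le\omega_l^2\le k_l\le2\omega_l^2$.

The stage first performs sweeps until $N=\lceil f(n)\rceil+1$. It then performs $k_l$ \emph{long probes} of type $(i,1,m_l)$ for each $i\in[p]$ and $l\in[J]$. For large $n$ we have $\log(1/\epsilon)\le\sqrt{\log n}$, so all of this takes $n^{o(1)}$ readings. Empty readings fill the stage up to index $n$. The condition $N\ge f$ holds throughout, and $N(n)\ge f(n)+1$.

Write $\xi_{il}$ for the sum $\xi$ of type $(i,1,m_l)$. With probability tending to one, (\ref{eq:quad}) holds for every type in the stage. We first show that
\begin{equation}\label{eq:near}
\sup\{\ell_n(\theta):\theta\in\Theta,\ \|\bA\|_{\rm row}\le\epsilon\}=O_P(1).
\end{equation}
By (\ref{eq:quad}), each type in the sweeps contributes at most $C\|\xi\|_2^2/k=O_P(1)$. For the long probes, put
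\begin{equation*}
\bg_l=\bA^{m_l}\bS\mathbf{e}_1/v,\qquad\bw_i^0=(\bar\mu_1,\bar\mu_i,\bar\mu_1\bar\mu_i)^\top .
\end{equation*}
The vector (\ref{eq:w}) is $\bw=\bw_i^0+g_{l,i}\mathbf{e}_3$. Since $\bar\mu$ is bounded, $\|\bw_i^0\|_2^2+g_{l,i}^2\le C\|\bw\|_2^2$. The long probes thus contribute at most
\begin{align*}
&\sum_i\Big[(\bw_i^0)^\top\sum_l\xi_{il}-\frac{\|\bw_i^0\|_2^2}{C}\sum_lk_l\Big]\\
&\qquad+\Big[\sum_{i,l}\|\bg_l\|\,\|\xi_{il}\|_2-\frac{\omega_1^2\|\bg_1\|^2}{C}\Big].
\end{align*}
Now $\|\bg_{l+1}\|\le\epsilon^{J^2}\|\bg_l\|$ and $\omega_{l+1}\le(2\epsilon)^{-J^2}\omega_l$, so $\omega_l\|\bg_l\|\le2^{1-l}\omega_1\|\bg_1\|$. Maximizing over $\bw_i^0$ and $\omega_1\|\bg_1\|$ bounds the last display by
\begin{equation*}
C\sum_i\frac{\|\sum_l\xi_{il}\|_2^2}{\sum_lk_l}+C\Big(\sum_{i,l}2^{-l}\frac{\|\xi_{il}\|_2}{\omega_l}\Big)^2 .
\end{equation*}
This has bounded expectation, which proves (\ref{eq:near}).

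We next exhibit a parameter with a much larger likelihood. By the Berry--Esseen theorem and $k_l\ge e^{J^2}$, the third entry of $\xi_{2l}$ exceeds $\sqrt{k_l\log J}$ with probability at least $J^{-2/3}$ for large $J$. These $J$ events are independent. With probability tending to one, one of them occurs, say for $l=l_*$. Take
\begin{equation*}
\beta=2\epsilon\,e^{l_*/J},\qquad\alpha=\kappa\sqrt{\log J}\,e^{-Jl_*^2/2}\,\beta .
\end{equation*}
For large $J$ we have $\alpha\le\beta\le2e\epsilon$, so $\theta(\alpha,\beta)\in\Theta$. By (\ref{eq:comp}), this parameter has $\bw_i^0=0$ and
\begin{equation*}
\omega_l\,\bg_l=\kappa\sqrt{\log J}\,e^{-J(l-l_*)^2/2}\,\mathbf{e}_2 .
\end{equation*}
We apply the left inequality in (\ref{eq:quad}) to three groups of probes.
\begin{itemize}
\item The type $(2,1,m_{l_*})$ contributes at least $(\kappa-2C_1\kappa^2)\log J=(\kappa/2)\log J$.
\item The other long probes contribute at least $-o_P(1)$. Indeed, $\omega_l\|\bg_l\|\le\kappa\sqrt{\log J}\,e^{-J/2}$ for $l\ne l_*$, while $\sum_l\|\xi_{2l}\|_2/\omega_l=O_P(J)$.
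\item Each type in the sweeps has $k\le2f(n)$ probes and $\|\bw\|_2\le2e\epsilon$. Also $\bw^\top\xi\ge-k\|\bw\|_2^2-\|\xi\|_2^2/k$. So the sweeps contribute at least $-C_2\epsilon_0^2\log\log n-O_P(1)$, with $C_2$ independent of $\epsilon_0$.
\end{itemize}
Altogether,
\begin{equation*}
\ell_n(\hat\theta_n)\ge\left(\frac{\kappa}{14}-C_2\epsilon_0^2-o(1)\right)\log\log n-O_P(1).
\end{equation*}
Fix $\epsilon_0$ with $C_2\epsilon_0^2<\kappa/14$. Comparison with (\ref{eq:near}) shows that, with probability tending to one, every maximizer has $\|\hat\bA_n\|_{\rm row}>\epsilon$, and hence $\|\hat\theta_n-\theta_0\|>\epsilon_0\varepsilon_n/p$.

\noindent\textbf{\emph{Completion of the proof}}: In the second case, choose the last index $n_s$ of stage $s$ so large that the last conclusion fails with probability at most $2^{-s}$. The Borel--Cantelli lemma gives (\ref{eq:lower}). If $f(n)/\log\log n$ is bounded along a subsequence, we are in the second case and can take the $n_s$ from that subsequence. Then $\varepsilon_{n_s}$ is bounded away from zero, which rules out convergence in probability.
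\end{proof}

\section{A MOMENT ESTIMATOR}
\label{sec:moment}

The failure in Theorem \ref{thm:sharp} is caused by maximizing the likelihood, since the data still determine $\theta_0$. Let $\hat\mu_i$ be the average of the readings of node $i$ up to index $n$. Let $\hat G_{ij}$ be the average of the $N_{ij}(n)$ observed products $X_j(t)X_i(t+1)$. For $N(n)\ge1$, choose
\begin{equation*}
\check\theta_n\in\arg\min_{\theta\in\Theta}\ \max\left\{\|\mu(\theta)-\hat\mu\|,\|\mathbf{G}(\theta)-\hat{\mathbf{G}}\|\right\}.
\end{equation*}

\begin{theorem}\label{thm:moment}
If $N(n)\to\infty$, then for every $\theta_0\in\Theta$, almost surely
\begin{equation*}
\|\check\theta_n-\theta_0\|=O\left(\sqrt{\log\log N(n)/N(n)}\right).
\end{equation*}
If $N_{ij}(n)$ is bounded for some $i\ne j$, then no estimator is consistent on all of $\Theta$, even in probability.
\end{theorem}

\begin{proof}
Apply (\ref{eq:azuma}) with $N=2^r$ and $x=\sqrt{2^r\log r}/\sigma$. By the Borel--Cantelli lemma, the objective at $\theta_0$ is almost surely $O(\sqrt{\log\log N(n)/N(n)})$. It is no larger at $\check\theta_n$. The triangle inequality and (\ref{eq:ident}) give the first assertion.

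For the second, compare $\theta_0=(\mathbf{0},\rho\mathbf{1})$ with the parameter $\theta_1$ that has the single edge $a_{ij}=1-b_{min}$ and all $\rho_{w_l}=\rho$. Under both, the following blocks are independent: $(\bX(0),X_i(1))$, the pairs $(X_j(t),X_i(t+1))$ for $t\ge1$, and each remaining variable. Every variable outside the first block is ${\rm Ber}(\rho)$, and only finitely many pairs are read in full. The two laws of the entire data sequence thus differ on finitely many blocks, where they have the same support. They are therefore equivalent, and an estimator cannot have different limits in probability under them.
\end{proof}

\textbf{Remark}: The pairs with $i=j$ cannot be dropped from the definition of $N(n)$. Repeat sweeps that omit the type $(2,2,1)$. By (\ref{eq:indep}) and (\ref{eq:comp}), $\ell_n(\theta(0,\beta))$ stays bounded, so no estimator is consistent.

\textbf{Remark}: Random schedules that are independent of the chain are handled by conditioning. For example, let $p\ge2$ and read each node at time $t\ge1$ independently with probability $t^{-a}$. For $0\le a\le1/2$, the coverage almost surely grows at least logarithmically in time, and the ML estimator is strongly consistent by Theorem \ref{thm:main}. For $a>1/2$, every $N_{ij}$ is almost surely bounded, and no estimator is consistent.

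\section{CONCLUSIONS}
\label{sec:concl}

We determined the worst-case almost sure rate of the ML estimator of a BAR network in terms of the coverage of the schedule, and with it the exact coverage threshold for consistency. The number of nodes is fixed in our analysis, and the dependence of the constants on $p$ and $\sigma$ has not been optimized. Schedules that react to past readings, and efficient maximization of the likelihood of incomplete data, are not addressed here.

\end{document}
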